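# The Optimal Rate of Convex Regularization for Nonnegative Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded tensor of nonnegative rank $k$, whose dimensions sum to $\rho$, can be estimated from $n$ noisy entries with mean squared error about $k\rho/n$ under any sampling distribution. The norm of Bugg, Chen and Aswani guarantees $(\rho/n)^{1/2}$ at fixed rank. This paper determines, up to logarithms, how much of this gap a better regularizer can close, with no limit on computation. If no entry has sampling probability above $1/n$ and $k\ge2$, the best rate of least squares with a fixed convex penalty is $(k\rho/n)^{2/3}$. We construct a polyhedral norm that attains this rate and prove that no convex penalty beats it. Under unrestricted sampling the best rate is $(k\rho/n)^{1/2}$, even at rank one and even if an oracle tunes the penalty. The results include the case of matrices.

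## 1 Introduction

Completion is the task of estimating a low-rank tensor from noisy observations of some of its entries. We consider tensors of order $p\ge2$ indexed by $\mathcal R=[r]^p$, and write $\rho=pr$ and $\pi=r^p$. Let $\mathcal M_k$ be the set of tensors with entries in $[0,1]$ that are sums of $k$ outer products of nonnegative vectors. An *instance* is a tensor $\varphi\in\mathcal M_k$ together with a distribution $P$ on $\mathcal R$. The data are $n\ge k\rho$ independent pairs
$$x\langle i\rangle\sim P,\qquad y\langle i\rangle=\varphi_{x\langle i\rangle}+\xi_i,\qquad |\xi_i|\le1,\qquad \mathbb E(\xi_i\mid x\langle i\rangle)=0.$$
The error of an estimate is $\|\widehat\psi-\varphi\|_P^2$, where $\|\psi\|_P^2=\sum_xP(x)\psi_x^2$. By a standard covering argument, least squares over the nonconvex set $\mathcal M_k$ has error $O(k\rho\log n/n)$ for every $P$.

Bugg et al. (2022) instead use a ball of the norm $\|\cdot\|_+$, the gauge of the convex hull of the 0-1 rank-1 tensors. They prove an error bound of $O(k^2\sqrt{\rho/n})$ for every $P$, and compare it with the information-theoretic rate $\sqrt{k\rho/n}$. The two give the same order of sample size at fixed rank and accuracy. However, the first bounds the squared error, while the second is a rate for its square root.

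Their approach permits norms that are NP-hard to compute, so one may hope that another regularizer closes this gap. We therefore study all estimators
$$\widehat\psi\in\arg\min_\psi\ \sum_{i=1}^n\big(y\langle i\rangle-\psi_{x\langle i\rangle}\big)^2+f(\psi),\tag{1}$$
where $f:\mathbb R^{\mathcal R}\to\mathbb R\cup\{+\infty\}$ is convex and a finite minimum is always attained. This includes convex constraints. The penalty may depend on the problem parameters, such as $n$ and $k$, but not on $P$ or on the data.

### 1.1 Past Approaches to Convex Completion

For matrices, nuclear norms attain the rate $k\rho/n$ up to logarithms under assumptions on $P$ (Negahban and Wainwright, 2012). The max-norm and its tensor analogues tolerate general $P$, but their guarantees have exponent $1/2$ (Cai and Zhou, 2016; Ghadermarzy et al., 2019). The matching minimax lower bounds concern whole norm balls, which contain tensors of large rank. Fang et al. (2018) combine the two matrix norms in order to obtain both advantages. Chen et al. (2024) extend the method of Bugg et al. to signed tensors with the same bound, and suggest that it may be loose for nonnegative tensors.

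The closest lower bounds concern particular families of regularizers: a convex hull (Lecué and Mendelson, 2009), sums of nuclear norms (Mu et al., 2014), and coordinate-separable penalties in sparse regression (Zhang et al., 2017). Bellec (2018) bounds the error of a seminorm penalty in terms of its geometry. Celentano and Montanari (2022) prove a barrier for general classes of convex penalties, under Gaussian designs with sample size proportional to dimension. We know of no earlier determination of the optimal rate over all convex penalties for matrix or tensor completion.

### 1.2 Contributions

Call an instance *$m$-diffuse* if $\max_xP(x)\le1/m$. Our main result, Corollary 4.2, is that for $k\ge2$ and $m\le n$ the best worst-case error of (1) over such instances is
$$\min\Big\{\Big(\frac{k\rho}{n}\Big)^{1/2},\ \Big(\frac{k\rho}{\sqrt{nm}}\Big)^{2/3}\Big\}$$
up to powers of $\log n$, in the range of parameters stated there. The two extreme cases are as follows.

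| Sampling | $\lVert\cdot\rVert_+$, fixed $k$ | Best convex penalty | Least squares over $\mathcal M_k$ |
|---|---|---|---|
| $n$-diffuse | $(\rho/n)^{1/2}$ | $(k\rho/n)^{2/3}$ | $k\rho/n$ |
| arbitrary | $(\rho/n)^{1/2}$ | $(k\rho/n)^{1/2}$ | $k\rho/n$ |

Two further results locate the estimator of Bugg et al. Its exponent $1/2$ is tight even under uniform sampling (Proposition 3.2), so our norm improves on the estimator itself. Over all sampling distributions, on the other hand, its exponent is optimal, even among regularizers that know the marginals of $P$ and are tuned with knowledge of $\varphi$ (Proposition 4.3).

## 2 Norm with a Faster Rate

Let $N_x$ be the number of observations of entry $x$, and let $\Xi_x$ be the sum of their noises. Write $N(A)=\sum_{x\in A}N_x$ and $\|\psi\|_N^2=\sum_xN_x\psi_x^2$. Then
$$\sum_i\big(y\langle i\rangle-\psi_{x\langle i\rangle}\big)^2-\sum_i\xi_i^2=\|\psi-\varphi\|_N^2-2\langle\Xi,\psi-\varphi\rangle.\tag{2}$$
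We also use the following consequence of Hölder's inequality:
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}.\tag{3}$$

### 2.1 Constructing the Norm

Let $\mathcal N$ consist of the sums of $k$ outer products of vectors with entries in $\{0,\frac1{kpn},\frac2{kpn},\dots,1\}$, truncated entrywise at 1. Then $\log|\mathcal N|\le H:=k\rho\log(kpn+1)$. Each term in a nonnegative decomposition of $\varphi\in\mathcal M_k$ is bounded by 1, so its factors can be rescaled into $[0,1]$. Rounding them down gives $\theta^*\in\mathcal N$ with $\|\theta^*-\varphi\|_{\max}\le1/n$.

For $\gamma\in[0,1]$ and $g(t)=t(1-t)$, define the polytope
$$\mathcal K_\gamma=\operatorname{conv}\bigcup_{\theta\in\mathcal N}\big\{\psi:\ |\psi_x-\theta_x|\le\gamma g(\theta_x)\text{ for all }x\big\}.$$
It contains the unit ball of $\|\cdot\|_+$ and lies in $[0,1]^{\mathcal R}$. Hence its gauge is a norm on the cone of nonnegative tensors, in the sense of Bugg et al.

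The slack $\gamma g$ lets the estimator absorb a little noise at each observed entry. Since $g$ is strictly concave, a mixture of dissimilar tensors has less slack than a single tensor equal to their mean. A mixture thus pays for its variance on the observed entries, although $\mathcal K_\gamma$ does not depend on which entries those are. The idea of charging for this variance comes from $Q$-aggregation (Lecué and Rigollet, 2014), which does so by changing the loss.

### 2.2 Statistical Guarantees

**Proposition 2.1.** *Let $D=2n/m+\log(3n)$ and $\gamma=(H\sqrt D/n)^{1/3}$, and suppose $\gamma\le1$. On every $m$-diffuse instance, least squares over $\mathcal K_\gamma$ satisfies*
$$\mathbb E\Big(\|\widehat\psi-\varphi\|_P^2+\tfrac1n\|\widehat\psi-\varphi\|_N^2\Big)\le C\Big(\gamma^2+\frac{H\log^2n}{n}\Big),$$
*where $C$ is an absolute constant. On every instance, least squares over $\mathcal K_0$ satisfies the same bound with $\sqrt{H/n}$ in place of $\gamma^2$.*

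*Proof.* Put $\Delta=\widehat\psi-\varphi$. There is a distribution $\mu$ on $\mathcal N$, with mean $\bar\theta$, such that $|\widehat\psi_x-\bar\theta_x|\le\gamma\,\mathbb E_\mu g(\theta_x)\le\gamma/4$ for all $x$. We compare $\widehat\psi$ with the feasible tensor $\psi^\circ_x=\theta^*_x+\gamma\operatorname{sign}(\Xi_x)g(\theta^*_x)$.

Writing $\delta=\theta-\theta^*$, we have $g(\theta_x)-g(\theta^*_x)=(1-2\theta^*_x)\delta_x-\delta_x^2$. Therefore
$$\langle\Xi,\widehat\psi-\psi^\circ\rangle\le\max_{\theta\in\mathcal N}Z(\theta)+\gamma\sum_x|\Xi_x|\,|\bar\theta_x-\theta^*_x|,\qquad Z(\theta):=\sum_x\big(\Xi_x\delta_x-\gamma|\Xi_x|\delta_x^2\big).$$
Since $\gamma\ge1/n$, we have $|\bar\theta_x-\theta^*_x|\le|\Delta_x|+2\gamma$ and $\|\psi^\circ-\varphi\|_{\max}\le2\gamma$. Also $|\Xi_x|\le N_x$ and $2\gamma|\Delta_x|\le\Delta_x^2/2+2\gamma^2$. Optimality of $\widehat\psi$ and (2) now give
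$$\tfrac12\|\Delta\|_N^2\le10n\gamma^2+2\max_{\theta\in\mathcal N}Z(\theta).$$

To bound the maximum, condition on the indices and put $t=\gamma/(4\sqrt{N_{\max}})$, where $N_{\max}=\max_xN_x$. Fix an observed $x$ and let $V=\mathbb E\Xi_x^2\le N_x$. Since $t^2V\le1/16$,
$$\mathbb Ee^{t\Xi_x\delta_x}\le\exp\big((e-2)t^2\delta_x^2V\big)\le1+t^2\delta_x^2V.$$
Since $\mathbb E\Xi_x^4\le3V^2+V$, inequality (3) gives $\mathbb E|\Xi_x|\ge V/(2\sqrt{N_x})$.

For $u\ge0$ and $a\in[0,1]$ we have $e^{u-au}\le e^u-au$. Apply this with $u=t\Xi_x\delta_x$ and $a=\gamma|\delta_x|$ when $u>0$, and discard the negative term of the exponent otherwise. As $\Xi_x$ is centered, we get
$$\mathbb Ee^{t(\Xi_x\delta_x-\gamma|\Xi_x|\delta_x^2)}\le1+t^2\delta_x^2V-\tfrac12t\gamma\delta_x^2\,\mathbb E|\Xi_x|\le1.$$
By independence $\mathbb Ee^{tZ(\theta)}\le1$, so the conditional mean of $\max_\theta Z(\theta)$ is at most $H/t$. Unconditionally,
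$$\mathbb Ee^{N_{\max}}\le1+\sum_x\big(e^{2nP(x)}-1\big)\le1+2ne^{2n/m},$$
which gives $\mathbb EN_{\max}\le D$. Hence $\mathbb E\max_\theta Z(\theta)\le4H\sqrt D/\gamma=4n\gamma^2$, and $\mathbb E\|\Delta\|_N^2\le36n\gamma^2$. For $\mathcal K_0$, comparison with $\theta^*$ and the sub-Gaussian maximal inequality give $\mathbb E\|\Delta\|_N^2\le1+2\sqrt{2nH}$.

Last we pass from $N$ to $P$, by applying the sampling argument of Schapire et al. (1998) at every scale. Let $\epsilon\in[1/n,1]$ be a power of two and let $\ell=\lceil\epsilon^{-2}\log n\rceil$. Consider the sets $A=\{x:|\tilde\theta_x-\varphi_x|>2\epsilon\}$, where $\tilde\theta$ is an average of $\ell$ members of $\mathcal N$. Each satisfies $\mathbb Ee^{nP(A)/2-N(A)}\le1$. Thus $Y_\epsilon=\max_A(nP(A)/2-N(A))$ has mean at most $\ell H$.

Draw the $\ell$ members independently from $\mu$. By Hoeffding's inequality, $|\tilde\theta_x-\bar\theta_x|>\epsilon$ has probability at most $2/n^2$ for each $x$. Averaging over the draw gives
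$$\tfrac n2P\big(|\bar\theta-\varphi|>3\epsilon\big)\le N\big(|\bar\theta-\varphi|>\epsilon\big)+Y_\epsilon+3/n.$$
Multiplying by $\epsilon^2$ and summing over $\epsilon$ gives
$$n\,\mathbb E\|\bar\theta-\varphi\|_P^2\le C\,\mathbb E\|\bar\theta-\varphi\|_N^2+CH\log^2n.$$
The result follows because $\|\widehat\psi-\bar\theta\|_{\max}\le\gamma/4$, and $\widehat\psi=\bar\theta$ in the case of $\mathcal K_0$. ∎

*Remark 2.2.* Maximizing $\langle c,\psi\rangle$ over $\mathcal K_\gamma$ means maximizing $\sum_x(c_x\theta_x+\gamma|c_x|g(\theta_x))$ over $\mathcal N$. This is an integer program in the binary digits of the factors, so it can serve as a Frank-Wolfe oracle as in Bugg et al. We make no claim about its speed in practice.

## 3 Fitting Noise with Rank-1 Tensors

From now on the $\xi_i$ are independent uniform signs, independent of the indices. Fix $q\in[p-1]$. The positive constants $c,C$, and those hidden in $\asymp$, depend only on $q$. The choice $q=1$ gives absolute constants, while larger $q$ allows larger sample sizes.

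### 3.1 Blocks and Patterns

Write an index as $(u,h)$, with *row* $u\in[r]^{p-q}$ and *column* $h\in[r]^q$. Let $U$ be the set of rows with exactly one coordinate different from 1, so that $|U|=(p-q)(r-1)\asymp\rho$. Every $a\in[0,1]^U$ extends to a rank-1 tensor on $[r]^{p-q}$ with entries in $[0,1]$, by giving index 1 the factor 1 in each mode.

A *box* is a product subset of $[r]^q$. A *block* is the product of a set $U'\subseteq U$ with a union of disjoint boxes of a common size $s$. Its *lines* are the sets $\{u\}\times Q$, for $u\in U'$ and $Q$ one of these boxes.

A *pattern* assigns to each $U'\times Q$ the values $a_u\prod_{j=1}^qb^{(j)}_{h_j}$, with 0-1 factors chosen separately for each box. We regard the factors as part of the pattern. When they are independent fair bits, we call the pattern *uniform*, and each entry has mean $z:=2^{-q-1}$. Put $\eta=10^{-4}3^{-q}z$.

The next result couples a uniform pattern to the noise. It is a multilinear form of a random access code (Ambainis et al., 2002): the row factor of a line stores a little information about every entry of that line.

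**Proposition 3.1.** *Consider a block with $d$ lines of length $s$. Mark each observation in the block independently with a fixed probability. Suppose each entry of the block receives $\nu/s$ marked observations on average, where $\nu,s\ge1200$. Let $\Xi^*$ be the sums of the marked noises. Let $\mathcal D$ denote the data and marks, and let $\mathcal G$ denote the indices, marks and unmarked noises.*

*There is a random pattern $\theta$ with the following properties, where $v=\mathbb E(\theta\mid\mathcal D)-z$ on the block and $v=0$ elsewhere.*

*(a) $\theta$ is uniform and independent of $\mathcal G$.*

*(b) $v$ is a function of $\Xi^*$, and $|v_x|\le\eta|\Xi^*_x|/\sqrt\nu$. The quantity $\langle\Xi^*,v\rangle$ is nonnegative, and it is at least $\eta d\sqrt\nu/4$ with probability at least $0.98$.*

*(c) $\sum_{i\text{ marked}}\big(\mathbb E(\xi_i\mid\mathcal G,\theta)\big)^2\le d$.*

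*Proof.* For each box $Q$ take column factors $b=(1+\beta)/2$, where $\beta$ consists of new independent uniform signs. Put $\chi_h=\prod_j\beta^{(j)}_{h_j}$. Bonami's lemma states that a polynomial $S$ of degree $q$ in uniform signs has $\mathbb ES^4\le9^q(\mathbb ES^2)^2$ (O'Donnell, 2014, Chapter 9). By (3), every $\zeta\in\mathbb R^Q$ satisfies
$$\mathbb E\Big|\sum_{h\in Q}\zeta_h\chi_h\Big|\ge3^{-q}\|\zeta\|_2.$$
The left side is the support function of the compact convex set $\{(\mathbb EF\chi_h)_{h\in Q}:|F(\beta)|\le1\}$. So for each $v\in\mathbb R^Q$ with $\|v\|_2\le3^{-q}z$, there is $F_v$ with $|F_v|\le1$ and $\mathbb EF_v\chi_h=v_h/z$.

Each $\chi_h$ is odd under reversing all the signs of one mode. We may therefore replace $F_v$ by its part that is odd under each of these $q$ reversals. It is then orthogonal to every monomial that misses a mode. Replacing it by $(F_v-F_{-v})/2$ also makes it odd in $v$. Expanding the product now gives
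$$\mathbb E\Big[\frac{1+F_v(\beta)}2\prod_j\frac{1+\beta^{(j)}_{h_j}}2\Big]=z+v_h.$$

On a given line, $Y=\sum_x(\Xi^*_x)^2$ is the number of marked observations plus $2\sum\xi_i\xi_{i'}$, summed over pairs marked at the same entry. These terms are uncorrelated, so $Y$ has mean $\nu$ and variance at most $\nu+2\nu^2/s$. Call the line *good* if $|Y-\nu|\le\nu/2$. This fails with probability at most $4/\nu+8/s\le0.01$.

Set $v=\eta\Xi^*/\sqrt\nu$ on good lines and $v=0$ on the others. Independently on each line, draw a sign $\alpha$ with mean $F_v(\beta)$, where $v$ is restricted to that line, and take the row factor $(1+\alpha)/2$. Then $\mathbb E(\theta\mid\mathcal D)=z+v$. By Markov's inequality, at least half the lines are good with probability at least $0.98$. This proves (b).

Now condition on $\mathcal G$ and on all the $\beta$. The pairs formed by the marked noises of a line and its sign $\alpha$ are independent across lines, and each is symmetric under negation. So the signs $\alpha$ are independent and uniform, which proves (a). Symmetry also gives $\mathbb E(\xi_i\mid\alpha)=\alpha\,\mathbb E(\xi_i\alpha)$. By Bessel's inequality these squares sum to at most 1 on each line, which proves (c). ∎

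Conditioning on the indices and marks in (b) gives, for $j\ge1$,
$$\mathbb E\sum_xN_x^jv_x^2\le\frac{\eta^2}{\nu}\sum_{x\in\text{block}}\mathbb EN_x^{j+1}.\tag{4}$$
In particular, $\mathbb E\|v\|_N^2\le\eta^2d(1+\nu/s)$ when all observations in the block are marked.

### 3.2 Tightness for the 0-1 Norm

**Proposition 3.2.** *Let $q=p-1$, $r\ge C$ and $Cr\le n\le\pi$, and let $P$ be uniform on $\mathcal R$. There is $\varphi\in\mathcal M_2$ with $\|\varphi\|_+=2$ such that, with probability at least $0.9$, every least squares solution over $\{\|\psi\|_+\le2\}$ has $\|\widehat\psi-\varphi\|_P^2\ge c\sqrt{r/n}$.*

*Proof.* Let $\tau=\sqrt{r/n}$. We choose a small $\epsilon>0$ and then take $r$ and $n/r$ large. The constants displayed below do not depend on $\epsilon$. Choose $B=[\beta r]$ with $\epsilon\tau^{1/p}\le\beta\le2\epsilon\tau^{1/p}$, which is possible because $\tau^{1/p}\ge r^{-1/2}$. Put $A=[r]\setminus B$ and $\varphi=1_{A^p}+1_{B^p}$. No product set inside the support meets both parts, so $\|\varphi\|_+=2$. Let $\Delta=\widehat\psi-\varphi$.

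Apply Proposition 3.1 to the block $A^p$, marking all its observations. Here $d\asymp r$, $\nu\asymp n/r$ and $\nu\le s$. The tensor $(1-z)1_{A^p}+\mathbb E(\theta\mid\mathcal D)=1_{A^p}+v$ is feasible.

With probability at least $0.94$, the event in (b) holds, $\|v\|_N^2\le Cr$, $N(B^p)\le C\epsilon\sqrt{nr}$, and the noise sums over $A^p$ and $B^p$ are at most $10\sqrt n$ in absolute value. Then (2) gives
$$\langle\Xi,\Delta\rangle\ge c\sqrt{nr}-C\big(\sqrt n+r+\epsilon\sqrt{nr}\big).\tag{5}$$

Suppose $\|\Delta\|_P^2\le\epsilon^2\beta^p$. Then the averages of $\Delta$ over $A^p$, $B^p$ and $A\times B^{p-1}$ lie in $[-\epsilon,\epsilon]$. Write $\widehat\psi=\int\sigma\,d\mu$, where $\mu$ has mass 2 on the 0-1 tensors of rank at most one. Let $a$ and $b$ be the averages of $\sigma$ over $A^p$ and $B^p$. Its average over $A\times B^{p-1}$ is at least $ab$, so $\int ab\,d\mu\le\epsilon$. It follows that
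$$\int\min(a,1-a)\,d\mu\le\int\big(ab+(1-a)(1-b)\big)\,d\mu\le4\epsilon.$$
Put $\tilde\sigma=1_{A^p}$ if $a\ge1/2$, and $\tilde\sigma=0$ otherwise. Then $\int\|\sigma-\tilde\sigma\|_P^2\,d\mu\le4\epsilon+2p\beta\le C\epsilon$.

For $0<t\le1$ we have $\mathbb E\exp(t\langle\Xi,\sigma-\tilde\sigma\rangle)\le\exp(nt^2\|\sigma-\tilde\sigma\|_P^2)$. There are at most $2^\rho$ tensors $\sigma$. So with probability at least $0.99$, all of them satisfy
$$\langle\Xi,\sigma-\tilde\sigma\rangle\le nt\|\sigma-\tilde\sigma\|_P^2+\rho/t.$$
Taking $t=\tau/\sqrt\epsilon$ and integrating gives $\langle\Xi,\Delta\rangle\le C\sqrt{\epsilon nr}+C\sqrt n$. This contradicts (5). Hence $\|\Delta\|_P^2>\epsilon^{p+2}\tau$. ∎

## 4 Limits of Convex Regularization

Put $L=\log(n/(k\rho))$. Both constructions below pack boxes in the same way. A product of $q$ index sets of size $2^b$ can be identified with $\{0,1\}^{bq}$, and every subcube is then a box. A subcube splits into subcubes of any smaller size that is a power of two.

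### 4.1 Fixed Penalties

Fix a penalty $f$ and any rule for selecting a minimizer in (1). For $m\le n$, let $\operatorname{Risk}_m(f)$ be the supremum of $\mathbb E\|\widehat\psi-\varphi\|_P^2$ over $m$-diffuse instances. For $m>n$, we add the denoising error $\frac1n\mathbb E\|\widehat\psi-\varphi\|_N^2$ inside the supremum. Write $\bar m=\min(m,n)$.

**Proposition 4.1.** *Suppose $k>q$, $n\ge Ck\rho$ and $L\sqrt{nk\rho}\le m\le c\rho r^q$. Then every convex penalty satisfies*
$$\operatorname{Risk}_m(f)\ge c\Big(\frac{k\rho}{L\sqrt{n\bar m}}\Big)^{2/3}.$$

The proof follows the optimal value of (1) around a cycle of instances, in the spirit of cyclic monotonicity (Rockafellar, 1966). We make one block nearly invisible, write a pattern on it, and gradually make it visible again. If the estimator is accurate, these steps barely raise the optimal value. Averaging over patterns coupled to the noise then returns us to the starting instance, and convexity forces the value to fall by more than it rose.

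*Proof.* Let $R=\operatorname{Risk}_m(f)$, which we may assume is finite. Let $k'$ be the largest power of two not exceeding $k-q$, and put
$$d=k'|U|\asymp k\rho,\qquad J=\Big\lceil2\Big(\frac{\bar m^2}{ndL^2}\Big)^{1/3}\Big\rceil\ge2,\qquad w=\frac1J,\qquad\nu=\frac{n}{2Jd}.$$
Choose a power of two $s$ such that $M:=Jds\in[2m,4m)$. The hypotheses give $s,\nu\ge1200$ and $Jk's\le(r/2)^q$. We can therefore choose $J$ disjoint boxes, each split into $k'$ boxes of size $s$. Their products with $U$ are $J$ blocks with $d$ lines each. The *base instance* has $\varphi\equiv z$ and is sampled uniformly on these $M$ entries.

Consider an $m$-diffuse instance supported on these entries, and let $\Delta=\widehat\psi-\varphi$. Put $\omega_x=P(x)$ if $m\le n$, and $\omega_x=P(x)+N_x/n$ otherwise. By Cauchy-Schwarz, every random tensor $a$ on these entries satisfies
$$\mathbb E\sum_x|a_x\Delta_x|\le\Big(R\;\mathbb E\sum_xa_x^2/\omega_x\Big)^{1/2}.\tag{6}$$
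Since $\mathbb E(\Xi_x^2\mid N)=N_x$, this gives
$$\mathbb E\sum_x|\Xi_x\Delta_x|\le\Gamma:=2\sqrt{n\bar mR}.$$
Fix a block that contributes at most $w\Gamma$ to this sum in the base instance.

For $0<t\le w$, let $P_t$ spread mass $t$ uniformly on this block and mass $1-t$ uniformly on the other blocks. Its atoms are at most $2/M\le1/m$. For a pattern $\theta$ on the block, let $\varphi^\theta$ be its rank-1 extension on each of the $k'$ boxes, and $z$ on all other columns. The complement of a box is a disjoint union of at most $q$ boxes, so $\varphi^\theta\in\mathcal M_k$.

Let $W(\theta,t)$ be the expected optimal value of (1), minus $n$, on the instance $(\varphi^\theta,P_t)$. Define $W(z,t)$ in the same way for the constant tensor. By (2), an observation contributes $\Delta_x^2-2\xi\Delta_x$ to this value. Put $T=\lceil\log_2(n/d)\rceil\le CL$ and $t_0=2^{-T}w$.

*Hiding the block.* In the base instance, replace each observation in the block, with probability $1-2^{-T}$, by a fresh one from the other blocks. Evaluate the new objective at the old minimizer. The deletions add at most $2w\Gamma$ in expectation. There are at most $n$ fresh observations, and each adds at most $2\|\Delta\|_{P_w}^2$ in conditional expectation. Thus
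$$W(z,t_0)\le W(z,w)+2w\Gamma+2nR.\tag{7}$$

*Writing a pattern.* Keep the indices, the noises and the minimizer, and replace $z$ on the block by an independent uniform pattern. Each entry of the pattern has mean $z$, so each observation in the block adds only the variance of that entry. Thus
$$\mathbb E_\theta W(\theta,t_0)\le W(z,t_0)+nt_0\le W(z,t_0)+d.\tag{8}$$

*Revealing the block.* To pass from $P_t$ to $P_{2t}$, replace each observation outside the block, with probability $t/(1-t)\le2t$, by a fresh one inside. Evaluate at the old minimizer. The deletions add at most $4t\Gamma$. The mean of $\Delta_x^2$ over the block is at most $\|\Delta\|_{P_t}^2/t$, so the fresh observations add at most $2nR$. Summing over $T-1$ doublings gives
$$W(\theta,w/2)\le W(\theta,t_0)+2w\Gamma+2TnR.\tag{9}$$

*Averaging the patterns.* Take a sample from the base instance, mark each observation in the block with probability $1/2$, and draw $\theta$ from Proposition 3.1. Form a second sample by replacing the marked observations with fresh ones from the other blocks. The unmarked observations keep their indices and noises, but now observe $\varphi^\theta$. By (a), conditionally on $\theta$ this is a sample from $(\varphi^\theta,P_{w/2})$.

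Denote its counts, noise sums and minimizer by $N'$, $\Xi'$ and $\psi'$, and put $\Delta'=\psi'-\varphi^\theta$. Let $N^*$ count the marked observations and let $\Xi^\dagger$ sum the fresh noises. Then $N\le N'+N^*$ and $\Xi=\Xi'+\Xi^*-\Xi^\dagger$.

Evaluate the base objective at $\mathbb E(\psi'\mid\mathcal D)$, which equals $z+\mathbb E(v+\Delta'\mid\mathcal D)$ on the blocks. Jensen's inequality, applied to $f$ and to the loss, gives
$$W(z,w)\le\mathbb E\big[f(\psi')+\|v+\Delta'\|_N^2-2\langle\Xi,v+\Delta'\rangle\big].$$
By definition, $\mathbb E_\theta W(\theta,w/2)=\mathbb E\big[f(\psi')+\|\Delta'\|_{N'}^2-2\langle\Xi',\Delta'\rangle\big]$. Also $\mathbb E\langle\Xi,v\rangle=\mathbb E\langle\Xi^*,v\rangle\ge cd\sqrt\nu$ by (b). Subtracting, we obtain
$$
\begin{aligned}
W(z,w)-\mathbb E_\theta W(\theta,w/2)\le-cd\sqrt\nu+2\,\mathbb E\Big[&\|v\|_N^2+\sum_xN'_x|v_x\Delta'_x|+\|\Delta'\|_{N^*}^2\\
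&+\langle\Xi^\dagger,\Delta'\rangle-\langle\Xi^*,\Delta'\rangle\Big].
\end{aligned}
$$

We bound these five terms. Each $N_x$ is binomial with mean $\lambda=n/M=2\nu/s$. By (4), the first term has mean at most $2d(1+\lambda)\le Cdn/\bar m$.

For the second term, apply (6) to the second sample with $a_x=N'_xv_x$, noting that $N'\le N$ on the block. If $m>n$, then $\sum_xa_x^2/\omega_x\le n\|v\|_N^2$. If $m\le n$, then $\lambda\ge1/4$, so $\mathbb EN_x^3\le C\lambda^3$. In that case $\omega_x=1/(2M)$ on the block, and (4) gives $\mathbb E\sum_xa_x^2/\omega_x\le Cnd\lambda$. In both cases the second term has mean at most $C(nR+dn/\bar m)$.

Next condition on $\theta$ and the second sample. By (a), each of its observations outside the block is fresh with probability $(w/2)/(1-w/2)\le w$. A fresh observation replaced one whose index is uniform on the block. Hence
$$\mathbb E\|\Delta'\|_{N^*}^2\le2nR,\qquad\mathbb E\langle\Xi^\dagger,\Delta'\rangle\le w\Gamma.$$
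Finally, $\Delta'$ is determined by $\mathcal G$, $\theta$ and the fresh observations. So (c) and Cauchy-Schwarz give $|\mathbb E\langle\Xi^*,\Delta'\rangle|\le\sqrt{2dnR}$. Altogether,
$$W(z,w)\le\mathbb E_\theta W(\theta,w/2)-cd\sqrt\nu+C\big(w\Gamma+nR+dn/\bar m\big).\tag{10}$$

Adding (7)–(10), with (9) averaged over $\theta$, cancels every value of $W$ and leaves
$$c\sqrt{nd/J}\le\sqrt{n\bar mR}/J+LnR+dn/\bar m.$$
Let $R_0=(d^2/(n\bar mL^2))^{1/3}$. The choice of $J$ gives $\sqrt{nd/J}\asymp LnR_0$ and $dJ/\bar m\asymp R_0$. Dividing by $\sqrt{nd/J}$ yields
$$c\le\sqrt{R/R_0}+R/R_0+1/L.$$
Since $L$ is large, $R\ge cR_0$. ∎

**Corollary 4.2.** *Suppose $k>q$, $n\ge Ck\rho$ and $\max(m,L\sqrt{nk\rho})\le c\rho r^q$. Up to constants and fixed powers of $\log n$,*
$$\inf_f\operatorname{Risk}_m(f)=\min\Big\{\Big(\frac{k\rho}n\Big)^{1/2},\ \Big(\frac{k\rho}{\sqrt{n\bar m}}\Big)^{2/3}\Big\}.$$

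*Proof.* The upper bound is Proposition 2.1, using the better of $\mathcal K_\gamma$ and $\mathcal K_0$. The lower bound is Proposition 4.1 when $m\ge m_0:=L\sqrt{nk\rho}$. For $m<m_0$, every $m_0$-diffuse instance is $m$-diffuse, and $m_0\le n$. So that proposition gives $\operatorname{Risk}_m(f)\ge cL^{-1}\sqrt{k\rho/n}$. ∎

### 4.2 Arbitrary Tuning

Under unrestricted sampling, the exponent $1/2$ persists for every way of choosing a tuning parameter. A *chain* is a family of convex sets that is totally ordered by inclusion. The sublevel sets of a convex function $f$ form a chain. A solution of (1) with penalty $\lambda f$, for any $\lambda>0$, minimizes the squared loss over one of them.

**Proposition 4.3.** *Suppose $k\ge1$ and $Ck\rho\le n\le c\rho(r/L)^{2q}/k$. There is a finite set of instances, whose sampling distributions have identical one-dimensional marginals, such that for every chain the following holds on one of them. With probability at least $0.95$, every $\widehat\psi$ that minimizes the squared loss over some member of the chain satisfies*
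$$\|\widehat\psi-\varphi\|_P^2\ge cL^{-2}\sqrt{k\rho/n}.$$

*Proof.* Let $T=\lceil\log_2(n/(k\rho))\rceil$. Choose a spare row $u^0\in U$ and $T$ disjoint sets $U_t\subseteq U\setminus\{u^0\}$ of size $\lfloor(|U|-1)/T\rfloor$. Put
$$d=k|U_t|\asymp\frac{k\rho}T,\qquad w=\Big(\sum_{i=0}^{T-1}(4-2^{-i})\Big)^{-1}\asymp\frac1T,\qquad\nu=\frac{nw}d\asymp\frac n{k\rho}.$$
Let $s$ be a power of two in $(\sqrt\nu/2,\sqrt\nu]$. The upper bound on $n$ lets us choose disjoint sets $I_t\subseteq[r-1]$ of equal size, with $k$ disjoint boxes of size $s$ in each $I_t^q$. We use the same arrangement of boxes for every $t$. If $G_t$ is their union, then $U_t\times G_t$ is a block with $d$ lines. Let $h^0=(r,\dots,r)$ be a spare column.

A *state* assigns the ages $0,\dots,T-1$ to the blocks in cyclic order, and a pattern to each block of positive age. The block of age 0 gets all factors equal to $1/2$, so its entries equal $z$.

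For each $\ell\in[k]$, the factors of the $\ell$-th boxes of the blocks lie on disjoint indices. They combine into one rank-1 tensor, with factor zero on the unused rows of $U$ and the unused column indices. These $k$ tensors have disjoint supports, because two boxes of the arrangement are disjoint in the same mode for every $t$. Their sum $\varphi^\sigma\in\mathcal M_k$ is the tensor of the state $\sigma$.

If block $t$ has age $i$, the distribution $P_\sigma$ spreads mass $2^{-i}w$ uniformly on it. It also spreads mass $(2-2^{-i})w$ uniformly on each of $U_t\times\{h^0\}$ and $\{u^0\}\times G_t$, where the tensor vanishes. All states have the same row and column marginals. They also have the same support, of size at most $3Tds$, and we restrict all tensors to it.

Put $R=\epsilon d\sqrt\nu/(nT)\asymp\epsilon L^{-2}\sqrt{k\rho/n}$, for a small constant $\epsilon$. Let $\mathcal F_\sigma$ consist of the members of the chain that meet the ball $B_\sigma=\{\psi:\|\psi-\varphi^\sigma\|_{P_\sigma}^2\le R\}$. These families are upward closed, so they are nested. Choose a state $\sigma$ with the smallest family, and write $(\varphi,P)$ for its instance. If $\mathcal F_\sigma$ is empty, we are done.

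Otherwise every member of $\mathcal F_\sigma$ meets every ball $B_{\sigma'}$. By compactness there are deterministic points $\psi^{\sigma'}\in B_{\sigma'}$ that lie in the closures of all members of $\mathcal F_\sigma$.

Sample from $(\varphi,P)$ and apply Proposition 3.1 to the block of age 0, marking all its observations. Obtain a state $\sigma'$ by giving this block the pattern $\theta$, increasing all ages by one, and resetting the oldest block to age 0. Then $P\le2P_{\sigma'}$. The reset changes the tensor by a fixed $\delta$ with $\|\delta\|_P^2\le2^{1-T}\le R$. Therefore
$$\bar\psi:=\mathbb E(\psi^{\sigma'}\mid\mathcal D)=\varphi+v+\zeta,\qquad\zeta=\mathbb E(\delta+\psi^{\sigma'}-\varphi^{\sigma'}\mid\mathcal D),$$
where $\|\zeta\|_P\le3\sqrt R$. Since $\sigma'$ is independent of the indices, Jensen's inequality also gives $\mathbb E\|\zeta\|_N^2\le9nR$.

By (b), (4) and Markov's inequality, with probability at least $0.95$ we have
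$$\langle\Xi,v\rangle\ge\tfrac14\eta d\sqrt\nu,\quad\|v\|_N^2\le300\eta^2d\sqrt\nu,\quad\|\zeta\|_N^2\le900nR,\quad\sum_x\frac{\Xi_x^2}{P(x)}\le300nTd\sqrt\nu.$$
On this event, suppose $\widehat\psi$ minimizes the loss over a member $K$ of the chain, and that $\Delta=\widehat\psi-\varphi$ has $\|\Delta\|_P^2\le R$. Then $K\in\mathcal F_\sigma$, so $\bar\psi$ lies in the closure of $K$ by convexity. Comparing the two losses through (2) gives
$$\langle\Xi,\Delta-\zeta\rangle\ge\langle\Xi,v\rangle-\|v\|_N^2-\|\zeta\|_N^2\ge(\eta/5-900\epsilon)\,d\sqrt\nu.$$
By Cauchy-Schwarz, the left side is at most $4\sqrt{300\epsilon}\,d\sqrt\nu$. This is a contradiction for small $\epsilon$. ∎

*Remark 4.4.* The chain may depend on the common marginals, so the result covers nuclear norms weighted by the true marginals. For $q=p-1$, the range of $n$ reaches $\pi^2/(k\rho)$ up to logarithms. It cannot go much further, since averaging the observations of each entry has error $O(\pi/n)$.

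## 5 Conclusion

Changing the regularizer improves the exponent of Bugg et al. from $1/2$ to exactly $2/3$ under diffuse sampling, and cannot improve it under arbitrary sampling. These limits come from convexity and require no complexity assumption. They do not cover penalties built from the observed indices, or convex programs such as $Q$-aggregation that change the loss. We have not determined whether the lower bound with exponent $2/3$ persists at rank one, under oracle tuning, or for the prediction error alone when $m$ is much larger than $n$.
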